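\documentclass[preprint,12pt]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\proofof}[1]{\bigskip\noindent\underline{\textbf{Proof of #1}}\par\medskip}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\begin{document}
\begin{frontmatter}

\title{Stable price collaboration among asymmetric operators with substitutable services}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\emph{Schlicher and Lurkin showed that operators who set prices together under multinomial logit demand can share their profit in a stable way. We study stability for asymmetric operators and arbitrary continuous demand for substitutes. Prices lie between cost and a ceiling, and market shares need not stay constant. Suppose first that profits have the single crossing property, as under nested logit or independent log-concave errors. An explicit rule then gives prices that no coalition can improve upon without side payments, whether outsiders keep their equilibrium prices or respond optimally. With side payments, the corresponding core, and hence the $\gamma$-core, is non-empty if profits are supermodular functions divided by a common positive, non-increasing, submodular function. This covers logit demand with operator-specific price sensitivities and all linear demand systems for substitutes. Outside this class the core can be empty. Nevertheless, some individually rational allocation gives every coalition at least a fraction $1/e$ of its value. This holds under single crossing when outsiders respond optimally, and for all substitutes when outsiders price at cost. The constant is optimal in both cases, and in the second case already for mixed logit demand.}
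\end{abstract}

\begin{keyword}
game theory, choice-based pricing, $\gamma$-core, supermodularity, approximate core
\end{keyword}
\end{frontmatter}

\section{Introduction}

Operators of shared bikes, scooters and taxis compete for the same travelers, often at thin margins. Competition authorities occasionally allow such operators to set prices together, provided among other things that their combined market share stays small. An agreement of this kind lasts only if no group of operators does better by leaving it.

Schlicher and Lurkin (2021) modeled this problem as a cooperative game, the transport choice (TC) game. Travelers follow a multinomial logit model, each coalition keeps its market share constant, and outsiders keep their prices. They proved that the core is non-empty, and they proposed more advanced choice models as the next step. This step matters because two bike operators are usually closer substitutes than a bike operator and a taxi firm. Their argument does not carry over. Under logit demand, a coalition that keeps its market share has no effect on any outsider. Under other models it does, and outsiders then have a reason to change their prices too.

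We therefore ask when asymmetric operators can reach a stable price agreement if demand is general and outsiders react. We drop the constant market share constraint, which can empty the core already for nested logit demand (Remark \ref{rem:equality}). Throughout, demand is continuous, services are substitutes, and each price lies between cost and a ceiling. No symmetry or concavity of profits is assumed. Table \ref{tab:results} summarizes the answer.

\begin{table}[h!]\centering\small
\begin{tabular}{llll}\hline
Profits (example) & Outsiders & No side payments & Side payments\\ \hline
ratio supermodular (logit, linear) & respond & stable prices exist & core non-empty\\
single crossing (nested logit) & respond & stable prices exist & fraction $1/e$\\
any substitutes (mixed logit) & price at cost & stable prices exist$^{*}$ & fraction $1/e$\\ \hline
\end{tabular}
\caption{Main results. The classes are defined in Section \ref{sec:situations}. Each fraction is optimal for its class as a whole. The starred entry follows from Masuzawa (2003).}
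\label{tab:results}
\end{table}

The first two rows cover outsiders who keep their Nash prices, outsiders who play an equilibrium against the deviating coalition, and outsiders who follow it as a price leader. For random utility models in these rows, the agreed prices keep the combined market share at or below its Nash level, so a legal cap that holds initially still holds. The last row shows that side payments can destroy stability. Under mixed logit demand the core can be empty even if outsiders punish deviators by pricing at cost, and the largest possible shortfall is a factor $e$.

The existence proofs use only the order structure of the game. They thus apply to strategic games with positive externalities in general, and they give asymmetric counterparts of the existence theorems of Currarini and Marini (2003, 2004) for symmetric games.

Section \ref{sec:lit} discusses earlier work and Section \ref{sec:prelim} collects preliminaries. Sections \ref{sec:situations} and \ref{sec:game} define the situations and games. Section \ref{sec:stable} treats exact stability, Section \ref{sec:ext} treats the constant $1/e$, and Section \ref{sec:concl} concludes. Each theorem is followed by an outline of its proof. Full proofs are in Appendix A.

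\section{Related literature}\label{sec:lit}

\subsection{Choice-based pricing}

Logit profit is not concave in prices (Hanson and Martin, 1996), but for logit and nested logit models it is concave in market shares (Li and Huh, 2011). No such property holds for mixed logit models in general, which approximate all random utility models (McFadden and Train, 2000). A general theory of stability therefore cannot rest on concavity. Du et al.\ (2026) study a cooperative assortment game under logit demand, for which the best approximation factor of the core equals the number of players.

\subsection{Non-cooperative game theory}

Price competition is a standard example of strategic complementarity (Milgrom and Roberts, 1990). We use the weak half of the single crossing property of Milgrom and Shannon (1994). Quint (2014) showed that independent log-concave valuations lead to this kind of complementarity.

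\subsection{Cooperative game theory}

The value of a coalition depends on what outsiders do. If they punish, one obtains the $\alpha$- and $\beta$-cores. Zhao (1999) gives existence conditions that involve concavity, and Lardon (2020) studies convexity of the resulting Bertrand games under linear demand. Topkis (1987) derives convex games from supermodular optimization problems. Closest to our Theorem \ref{thm:ntu} is Masuzawa (2003, 2008). He shows that without side payments the $\alpha$-core is non-empty, and computable, when strategies are ordered by the harm they do to others. The punishing case of Theorem \ref{thm:ntu} is his result, and our rule is in the same spirit.

If outsiders maximize their own profits, one obtains the $\gamma$-core of Chander and Tulkens (1997). It is non-empty in concave emission games (Helm, 2001) and in a class of aggregative games (Stamatopoulos, 2020). Price competition is difficult because outsiders follow a price increase, which rewards the deviators. Currarini and Marini (2003, 2004) obtain existence under strategic complementarity, even for coalitions that move first, but for symmetric players. Lardon (2019) treats differentiated oligopolies with symmetric linear demand. We know of no earlier existence theorem for general asymmetric games with strategic complements and responding outsiders.

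Multiplicative relaxations of the core go back to Faigle and Kern (1993). For superadditive games with $n$ players the required factor can be of order $\sqrt n$ (Bachrach et al., 2018), whereas ours does not depend on $n$. We borrow three techniques: the rearrangement argument for supermodular functions (Lorentz, 1953), random selection as used in item pricing (Balcan and Blum, 2007), and customer classes on geometrically separated price scales (Briest and Krysta, 2011).

\section{Preliminaries on Discrete Choice and Cooperative Game Theory}\label{sec:prelim}

Let $N=\{1,\dots,n\}$ with $n\ge2$. Vectors are compared coordinatewise, and $x\vee z$ and $x\wedge z$ denote the coordinatewise maximum and minimum. A function $f$ is \emph{supermodular} if
\[
f(x\vee z)+f(x\wedge z)\ge f(x)+f(z)\quad\text{for all }x,z,
\]
and \emph{submodular} if $-f$ is supermodular.

\subsection{Discrete Choice Theory}

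Let $s_i(x)$ be the market share of operator $i$ at prices $x$. We refer to the following models, in which all price sensitivities are positive.

\begin{itemize}
\item[(D1)] \emph{Logit, attraction and linear demand.} Here
\[
s_i(x)=\frac{a_i(x_i)+\sum_{j\ne i}b_{ij}(x_j)}{\Gamma\big(\sum_{j}h_j(x_j)\big)}.
\]
All functions are continuous, the numerator is non-negative, $b_{ij}$ is non-decreasing, $h_j$ is non-increasing, and $\Gamma$ is positive, non-decreasing and concave. Logit demand has $a_i=h_i=e^{\alpha_i-\beta_ix_i}$, $b_{ij}=0$ and $\Gamma(t)=1+t$. Linear demand has $\Gamma=1$.

\item[(D2)] \emph{Nested logit.} The operators are partitioned into nests $g$ with parameters $\sigma_g\in(0,1]$. With $E_g=\sum_{j\in g}e^{(\alpha_j-\beta_jx_j)/\sigma_g}$, operator $i\in g$ has
\[
s_{i|g}=\frac{e^{(\alpha_i-\beta_ix_i)/\sigma_g}}{E_g},\qquad s_i=s_{i|g}\,\frac{E_g^{\sigma_g}}{1+\sum_{g'}E_{g'}^{\sigma_{g'}}}.
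\]

\item[(D3)] \emph{Independent log-concave errors.} Service $i$ has utility $\varepsilon_i-\beta_ix_i$ and not traveling has utility $\varepsilon_0$. The $\varepsilon_i$ are independent and have positive log-concave densities, which may differ. Independent probit is an example.

\item[(D4)] \emph{Log-linear demand.} Here $s_i(x)=\exp(\alpha_i-\beta_ix_i+\sum_{j\ne i}\gamma_{ij}x_j)$ with $\gamma_{ij}\ge0$. This need not be a random utility model.

\item[(D5)] \emph{Mixed logit.} Here $s$ is a weighted average of logit models, one for each of finitely many classes of travelers.
\end{itemize}

\subsection{Cooperative Game Theory}

A game with side payments is a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. For $y\in\mathbb R^N$ we write $y(M)=\sum_{i\in M}y_i$. The allocation $y$ is \emph{efficient} if $y(N)=v(N)$. It is in the \emph{core} if, in addition, $y(M)\ge v(M)$ for all $M\subseteq N$.

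Weights $\lambda_M\ge0$ on the non-empty coalitions are \emph{balanced} if $\sum_{M\ni i}\lambda_M=1$ for every $i$. The core is non-empty if and only if $\sum_M\lambda_Mv(M)\le v(N)$ for all balanced weights (Bondareva, 1963; Shapley, 1967).

\section{General Transport Choice situations}\label{sec:situations}

A \emph{situation} specifies for each operator $i$ a unit cost $c_i$, a compact set of prices $X_i\subset\mathbb R$ with minimum $c_i$, and a continuous share function $s_i:X\to\mathbb R_+$, where $X=\prod_jX_j$. The set $X_i$ may be an interval up to a fare ceiling or a finite list of fares. Services are \emph{substitutes}, meaning that $s_i$ is non-decreasing in $x_j$ for $j\ne i$. This holds in (D1)--(D5). The profit
\[
\pi_i(x)=(x_i-c_i)s_i(x)
\]
is then non-negative and non-decreasing in the prices $x_{-i}$ of the others. We write $\pi_M=\sum_{i\in M}\pi_i$.

\begin{definition}
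A situation is \emph{single crossing} if, for all $i$, all $z_i\le x_i$ and all $x_{-i}\le x'_{-i}$,
\[
\pi_i(x_i,x_{-i})\ge\pi_i(z_i,x_{-i})\quad\Longrightarrow\quad\pi_i(x_i,x'_{-i})\ge\pi_i(z_i,x'_{-i}).
\]
It is \emph{ratio supermodular} if $\pi_i=R_i/H$ for all $i$, where each $R_i$ is supermodular on $X$ and the common function $H$ is positive, non-increasing and submodular.
\end{definition}

Single crossing says that an unprofitable price cut stays unprofitable when rivals raise their prices.

\begin{lemma}\label{lem:models}
Situations with demand (D1) are ratio supermodular. Ratio supermodular situations are single crossing, and so are situations with demand (D2), (D3) or (D4).
\end{lemma}

\begin{example}\label{ex:one}
Let $n=3$, $c_i=0$, $X_i=[0,1]$ and $s_i(x)=\frac13e^{-10(1+x_i-x_{i+1})}$, with indices modulo $3$. This is a case of (D4). Put $\xi_i=10x_i$ and measure profit in units of $e^{-10}/30$. Then
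\[
\pi_i=\xi_ie^{\xi_{i+1}-\xi_i}.
\]
The unique Nash equilibrium is $\xi=(1,1,1)$, where each operator earns $1$. $\hfill\diamond$
\end{example}

\section{Cooperative Transport Choice Games with reacting outsiders}\label{sec:game}

We describe an outsider $j$ by the set of price vectors that are consistent with its behavior. A \emph{punishing} outsider prices at cost. Of a \emph{responding} outsider we require only that it has no profitable price cut. The two sets are
\begin{align*}
B_j^0&=\{x\in X: x_j=c_j\},\\
B_j^1&=\{x\in X:\pi_j(x)\ge\pi_j(z_j,x_{-j})\text{ for all }z_j\in X_j\text{ with }z_j\le x_j\}.
\end{align*}
Both are compact, and $c\in B_j^0\subseteq B_j^1$.

\begin{definition}
Fix $B=B^0$ or $B=B^1$. A \emph{plan} of coalition $M$ is a vector $x\in X$ with $x\in B_j$ for all $j\notin M$. The value of $M$ is
\[
v(M)=\max\{\pi_M(x):x\text{ is a plan of }M\},
\]
written $v^0(M)$ or $v^1(M)$, respectively. A price vector $x^*$ is \emph{stable} if no non-empty $M\subseteq N$ has a plan $x$ with $\pi_i(x)>\pi_i(x^*)$ for all $i\in M$.
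\end{definition}

Stable prices are the analog of the core when side payments are impossible. We have $v^0\le v^1$, and both games give $N$ the maximal joint profit. We work in two settings.
\begin{itemize}
\item[(P)] The situation is arbitrary and $B=B^0$.
\item[(R)] The situation is single crossing and $B=B^1$.
\end{itemize}

\begin{lemma}\label{lem:order}
In settings (P) and (R), the following hold for every $j\in N$.
\begin{itemize}
\item[(i)] If $x\in B_j$ and $z\le x$, then $\pi_j(z)\le\pi_j(x)$.
\item[(ii)] If $x\in B_j$, $x'\ge x$ and $x'_j=x_j$, then $x'\in B_j$.
\item[(iii)] In setting (R), let $p$ be a Nash equilibrium and $x\in X$. Then $\pi_j(x\vee p)\ge\pi_j(x)$. If $x_j\le p_j$, then also $x\vee p\in B_j$.
\end{itemize}
\end{lemma}

\begin{remark}\label{rem:behaviors}
The game $v^0$ is the usual max--min game, whose core is the $\alpha$-core. The game $v^1$ covers three other models of outsiders at once. Every Nash equilibrium between $M$ and the individual outsiders is a plan of $M$, so the core of $v^1$ lies in the $\gamma$-core. Every outcome in which $M$ moves first and the outsiders then play an equilibrium is also a plan. Finally, suppose that outsiders keep their Nash prices $p$. By Lemma \ref{lem:order}(iii), in setting (R) any deviation $x=(x_M,p_{-M})$ is weakly dominated for all members by the plan $x\vee p$.
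\end{remark}

\begin{remark}
In setting (R), Lemma \ref{lem:order}(iii) shows that joint profit has a maximizer $x\ge p$. The stable prices of Theorem \ref{thm:ntu} below are also at least $p$. In a random utility model, higher prices cannot increase the total market share. Moreover, restricting smaller coalitions only removes plans. For such models, our existence results in setting (R) therefore remain true if no coalition may exceed its market share at $p$.
\end{remark}

\begin{remark}\label{rem:equality}
Requiring a \emph{constant} share, with outsiders keeping their prices, can empty the core. Take (D2) with $\beta_i=1$, nests $g=\{1,2\}$ and $\{3\}$, $\sigma_g=\sigma<1$, and interior initial prices $p$ with a common margin $\mu$. Let $s_0=1-\sum_is_i$. The function $W=-\ln s_0$ is convex with gradient $-s$. If $s_0(x)=s_0(p)$, convexity gives $s(x)\cdot(x-p)\le0$, and so $\pi_N(x)\le\pi_N(p)$. Thus $N$ gains nothing. For $M=\{1,3\}$, the gradients in $(x_1,x_3)$ at $p$ are
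\[
\nabla(s_1+s_3)=-\Big(s_1\big(s_0+s_2+\tfrac{1-\sigma}{\sigma}s_{2|g}\big),\ s_3(s_0+s_2)\Big),\qquad
\nabla\pi_M=(s_1,s_3)+\mu\nabla(s_1+s_3).
\]
They are not parallel, so $M$ gains at constant share. Since operator $2$ can claim $\pi_2(p)$, the core is empty.
\end{remark}

\section{Stable prices and allocations}\label{sec:stable}

\paragraph{\textbf{Collaboration without side payments}}
Let the operators claim profit levels one after another. We say that $x$ \emph{respects the claim} $u_j$ if operator $j$ earns that much or has no reason to undercut, that is, if $x$ belongs to
\[
A_j=\{x\in X:\pi_j(x)\ge u_j\}\cup B_j.
\]
For $k=1,\dots,n$, operator $k$ claims the most it can earn while earlier claims are respected and later operators act as outsiders:
\begin{equation}\label{eq:claim}
u_k=\max\{\pi_k(x): x\in A_j\text{ for }j<k,\ x\in B_j\text{ for }j>k\}.
\end{equation}
The \emph{sequential claim rule} selects the highest prices that respect all claims.

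\begin{theorem}\label{thm:ntu}
In settings (P) and (R), the set $\bigcap_jA_j$ has a greatest element $x^*$, and $x^*$ is stable. In setting (R), every Nash equilibrium $p$ satisfies $x^*\ge p$ and $\pi_i(x^*)\ge\pi_i(p)$ for all $i$. In both settings, if each $X_i$ has at most $q$ elements, then $x^*$ can be computed with $O(n^3q^3)$ profit evaluations.
\end{theorem}

The proof first shows that the maximum of two vectors that respect all claims does so too. At the greatest such vector, every claim is actually paid. A blocking coalition would then have allowed its last member to claim more.

\begin{example}
Consider Example \ref{ex:one} in setting (R). We have $B_j=\{\xi_j\le1\}$ and $u_1=u_2=1$. Operator $3$ does best with $\xi_1=10$, $\xi_2=\xi_1-\ln\xi_1$ and $\xi_3=\xi_2-\ln\xi_2$. The rule gives $x^*\approx(1,0.770,0.566)$, with profits of about $(1,1,435)$. Other orders give other stable prices. $\hfill\diamond$
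\end{example}

\begin{remark}\label{rem:needed}
With responding outsiders, single crossing cannot simply be omitted. Let $X_i=\{0,1,2\}$, $c_i=0$ and $0<\epsilon<1/(2n)$. Let $s_i=1/2$ if $x_i\le1$ and all rivals charge $2$, and let $s_i=\epsilon$ otherwise. Each operator alone has a plan worth $1/2$. But at any prices, at most one operator earns more than $2\epsilon$. Hence no price vector is stable, and $v^1(N)\le3/2$ while $\sum_iv^1(\{i\})\ge n/2$.
\end{remark}

\paragraph{\textbf{Collaboration with side payments}}
Side payments make coalitions stronger, since a coalition can now pay some members to price themselves out of the market. Ratio supermodularity ensures that the grand coalition can still meet all demands.

\begin{theorem}\label{thm:core}
In every ratio supermodular situation, the core of $v^1$ is non-empty. In particular, the $\gamma$-core is non-empty under demand (D1), for any number of operators and arbitrary costs.
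\end{theorem}

The proof takes an allocation that minimizes the largest shortfall of a coalition. If this shortfall is positive, duality gives a list of dissatisfied coalitions that contains every operator exactly $k$ times. We sort their plans in each coordinate, including the prices of outsiders, and keep the $k$ highest vectors. A rearrangement inequality (Lemma \ref{lem:sort}) shows that one of these earns more than the maximal joint profit, which is impossible.

\begin{remark}
The proofs of Theorems \ref{thm:ntu}, \ref{thm:core} and \ref{thm:e} do not use the form $(x_i-c_i)s_i(x)$. They apply to any continuous non-negative payoffs $\pi_i$ that are non-decreasing in $x_{-i}$, with $c_i=\min X_i$. The proof of Theorem \ref{thm:core} also allows $X_i$ to be a product of compact subsets of $\mathbb R$, so it covers logit operators with several services. If $H=1$, non-negativity can be arranged by adding constants. Thus every such game with positive externalities, and payoffs that are supermodular in all actions jointly, has a non-empty $\gamma$-core.
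\end{remark}

Single crossing alone is not enough for Theorem \ref{thm:core}.

\begin{example}
In Example \ref{ex:one}, the pair $\{i,i+1\}$ earns at least $e^9$ by choosing $\xi_i=1$ and $\xi_{i+1}=10$, whatever the outsider does. No operator ever earns more than $e^9$. Operator $i$ earns more than $5e^5$ only if $\xi_i<5\le\xi_{i+1}$, which holds for at most one $i$. So $v(N)\le e^9+10e^5<\frac32e^9$, and even the core of $v^0$ is empty. $\hfill\diamond$
\end{example}

\section{An extension of the games}\label{sec:ext}

We now determine how empty the core can be. Schlicher and Lurkin (2021) consider a variant of their game in which collaborating operators hand a fraction $\delta$ of their profit to society. We impose such a levy only on groups that break away:
\[
v_\delta(M)=\begin{cases}(1-\delta)\,v(M)&\text{if }2\le|M|<n,\\ v(M)&\text{otherwise.}\end{cases}
\]
In each of the settings (P) and (R), the smallest levy that always restores stability turns out to be $1-1/e$.

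\begin{theorem}\label{thm:e}
In settings (P) and (R), there is an efficient allocation $y$ with
\[
y_i\ge v(\{i\})\ \text{ for all }i\in N\qquad\text{and}\qquad y(M)\ge\frac{v(M)}{e}\ \text{ for all }M\subseteq N.
\]
Hence the core of $v_\delta$ is non-empty for $\delta\ge1-1/e$.
\end{theorem}

The proof selects coalitions at random according to balanced weights and takes the maximum of their plans. An operator that lies in exactly one selected coalition earns at least what that coalition planned for it. By Remark \ref{rem:needed}, no constant fraction is possible for $v^1$ if single crossing is omitted.

\begin{theorem}\label{thm:tight}
For every $\delta\in[0,1-1/e)$, there are situations in which the cores of $v^0_\delta$ and $v^1_\delta$ are empty, with
\begin{itemize}
\item[(a)] log-linear demand, which is single crossing, and also with
\item[(b)] mixed logit demand in which all classes and services have the same price sensitivity.
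\end{itemize}
\end{theorem}

In both constructions each operator belongs to $k$ coalitions. It sells for one of them and withdraws from the market for the others. The grand coalition can combine only a fraction of about $1/e$ of the weighted plans. To obtain this conflict from utility-maximizing travelers, we repeat it on many separated price scales. The number of operators grows as $\delta$ approaches $1-1/e$.

\section{Conclusions}\label{sec:concl}

Stable price collaboration requires neither logit demand nor symmetric operators nor passive outsiders. Under single crossing, stable prices always exist if operators do not pay each other. If they can, ratio supermodularity guarantees a core allocation. In settings (P) and (R), the best universal guarantee with side payments is exactly $1/e$.

These results concern the operators. Stable prices in setting (R) are at least the Nash prices, so travelers are protected only by the fare ceilings. The examples of Theorem \ref{thm:tight} are extreme and need not resemble estimated models. We have not determined whether the core of $v^1$ is always non-empty under independent log-concave errors, or whether the allocations of Theorems \ref{thm:core} and \ref{thm:e} can be computed efficiently.

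\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Bachrach, Y., Elkind, E., Malizia, E., Meir, R., Pasechnik, D., Rosenschein, J., Rothe, J., Zuckerman, M. (2018). Bounds on the cost of stabilizing a cooperative game. \emph{Journal of Artificial Intelligence Research} 63.
\item Balcan, M.-F., Blum, A. (2007). Approximation algorithms and online mechanisms for item pricing. \emph{Theory of Computing} 3.
\item Bondareva, O. (1963). Some applications of linear programming methods to the theory of cooperative games. \emph{Problemy Kibernetiki} 10.
\item Briest, P., Krysta, P. (2011). Buying cheap is expensive: approximability of combinatorial pricing problems. \emph{SIAM Journal on Computing} 40.
\item Chander, P., Tulkens, H. (1997). The core of an economy with multilateral environmental externalities. \emph{International Journal of Game Theory} 26.
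\item Currarini, S., Marini, M. (2003). A sequential approach to the characteristic function and the core in games with externalities. In \emph{Advances in Economic Design}. Springer.
\item Currarini, S., Marini, M. (2004). A conjectural cooperative equilibrium for strategic form games. In \emph{Game Practice and the Environment}. Edward Elgar.
\item Du, D., Fang, Q., Liu, B., Lu, T., Wu, C. (2026). Full characterization of core for nonlinear optimization games. arXiv:2601.13124.
\item Faigle, U., Kern, W. (1993). On some approximately balanced combinatorial cooperative games. \emph{Zeitschrift f\"ur Operations Research} 38.
\item Hanson, W., Martin, K. (1996). Optimizing multinomial logit profit functions. \emph{Management Science} 42.
\item Helm, C. (2001). On the existence of a cooperative solution for a coalitional game with externalities. \emph{International Journal of Game Theory} 30.
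\item Lardon, A. (2019). On the coalitional stability of monopoly power in differentiated Bertrand and Cournot oligopolies. \emph{Theory and Decision} 87.
\item Lardon, A. (2020). Convexity of Bertrand oligopoly TU-games with differentiated products. \emph{Annals of Operations Research} 287.
\item Li, H., Huh, W.T. (2011). Pricing multiple products with the multinomial logit and nested logit models: concavity and implications. \emph{Manufacturing \& Service Operations Management} 13.
\item Lorentz, G. (1953). An inequality for rearrangements. \emph{American Mathematical Monthly} 60.
\item Masuzawa, T. (2003). Punishment strategies make the $\alpha$-coalitional game ordinally convex and balanced. \emph{International Journal of Game Theory} 32.
\item Masuzawa, T. (2008). Computing the cores of strategic games with punishment--dominance relations. \emph{International Journal of Game Theory} 37.
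\item McFadden, D., Train, K. (2000). Mixed MNL models for discrete response. \emph{Journal of Applied Econometrics} 15.
\item Milgrom, P., Roberts, J. (1990). Rationalizability, learning, and equilibrium in games with strategic complementarities. \emph{Econometrica} 58.
\item Milgrom, P., Shannon, C. (1994). Monotone comparative statics. \emph{Econometrica} 62.
\item Quint, D. (2014). Imperfect competition with complements and substitutes. \emph{Journal of Economic Theory} 152.
\item Schlicher, L., Lurkin, V. (2021). Stable allocations for choice-based collaborative price setting. arXiv:2109.03647.
\item Shapley, L. (1967). On balanced sets and cores. \emph{Naval Research Logistics Quarterly} 14.
\item Stamatopoulos, G. (2020). On the $\gamma$-core of asymmetric aggregative games. \emph{Theory and Decision} 88.
\item Topkis, D. (1987). Activity optimization games with complementarity. \emph{European Journal of Operational Research} 28.
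\item Zhao, J. (1999). A $\beta$-core existence result and its application to oligopoly markets. \emph{Games and Economic Behavior} 27.
\end{list}}

\section*{Appendix A}

\proofof{Lemma \ref{lem:models}}

\step{Step 1. Model (D1).}
The function $R_i=(x_i-c_i)\big(a_i(x_i)+\sum_{j\ne i}b_{ij}(x_j)\big)$ is a sum of a function of one variable and of products of two non-decreasing functions of different variables. Hence it is supermodular. Let $h(x)=\sum_jh_j(x_j)$. The numbers $h(x)$ and $h(z)$ lie between $h(x\vee z)$ and $h(x\wedge z)$, and both pairs have the same sum. By concavity of $\Gamma$, the function $H=\Gamma\circ h$ is submodular. It is also positive and non-increasing.

\step{Step 2. Ratio supermodularity implies single crossing.}
Let $z_i\le x_i$, $x_{-i}\le x'_{-i}$ and $\mu:=\pi_i(x)\ge\pi_i(z_i,x_{-i})$. Since $\mu\ge0$, the function $f=R_i-\mu H=H\cdot(\pi_i-\mu)$ is supermodular. We have $f(x)=0\ge f(z_i,x_{-i})$, and so
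\[
f(x_i,x'_{-i})\ge f(z_i,x'_{-i}).
\]
By substitution, $\pi_i(x_i,x'_{-i})\ge\mu$. Moreover, $H(z_i,x'_{-i})\ge H(x_i,x'_{-i})>0$. Thus $\pi_i(z_i,x'_{-i})>\pi_i(x_i,x'_{-i})$ would contradict the displayed inequality.

\step{Step 3. Models (D2)--(D4).}
Shares are positive in these models. It therefore suffices to show that $s_i(x_i,x_{-i})/s_i(z_i,x_{-i})$ is non-decreasing in $x_{-i}$ when $z_i\le x_i$. In (D4) this ratio is constant. In (D2),
\[
\frac{\partial\ln s_i}{\partial x_i}=-\frac{\beta_i}{\sigma_g}\big(1-(1-\sigma_g)s_{i|g}-\sigma_gs_i\big),
\]
which is non-decreasing in $x_{-i}$.

In (D3), let $f_j$ and $F_j$ be the density and distribution function of $\varepsilon_j$. Both are log-concave. Put $\varphi(t)=f_i(t+\beta_ix_i)$, $\psi(t)=f_i(t+\beta_iz_i)$ and $G(t)=F_0(t)\prod_{j\in N\setminus\{i\}}F_j(t+\beta_jx_j)$. Define $\widetilde G$ in the same way from $x'_{-i}\ge x_{-i}$. By log-concavity, $\varphi/\psi$ and $\widetilde G/G$ are non-increasing. Hence
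\[
\int\varphi\widetilde G\int\psi G-\int\varphi G\int\psi\widetilde G
=\iint_{t<u}\big(\varphi(t)\psi(u)-\varphi(u)\psi(t)\big)\big(\widetilde G(t)G(u)-\widetilde G(u)G(t)\big)\,dt\,du\ge0.
\]
The four integrals on the left are $s_i(x_i,x'_{-i})$, $s_i(z_i,x_{-i})$, $s_i(x_i,x_{-i})$ and $s_i(z_i,x'_{-i})$, which gives the claim. $\hfill\square$

\proofof{Lemma \ref{lem:order}}

(i) Substitution and $B_j\subseteq B_j^1$ give $\pi_j(z)\le\pi_j(z_j,x_{-j})\le\pi_j(x)$. This part does not use single crossing.

(ii) This is immediate for $B^0$, and it follows from single crossing for $B^1$.

(iii) If $x_j>p_j$, passing from $x$ to $x\vee p$ raises only prices of rivals of $j$, so $\pi_j$ does not fall. If $x_j\le p_j$, then $(x\vee p)_j=p_j$. As $p\in B_j^1$, part (ii) gives $x\vee p\in B_j^1$. Part (i) then gives $\pi_j(x)\le\pi_j(x\vee p)$. $\hfill\square$

\proofof{Theorem \ref{thm:ntu}}

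\step{Step 1. The rule is well defined.}
By induction on $k$, the feasible set in (\ref{eq:claim}) is compact and contains $c$. So the maximum is attained at some $x^k$. By substitution and Lemma \ref{lem:order}(ii),
\begin{equation}\label{eq:up}
x\in A_j,\quad x'\ge x,\quad x'_j=x_j\qquad\Longrightarrow\qquad x'\in A_j.
\end{equation}
Let $A=\bigcap_jA_j$ and $x,z\in A$. For each $j$, the vector $x\vee z$ agrees with $x$ or with $z$ in coordinate $j$, so (\ref{eq:up}) gives $x\vee z\in A_j$. Thus $A$ is closed under $\vee$. It is also compact and contains $c$. A maximizer $x^*$ of $\sum_jx_j$ over $A$ is therefore its greatest element.

\step{Step 2. Every claim is paid.}
Since $B_j\subseteq A_j$ and $\pi_k(x^k)=u_k$, we have $x^k\in A$, and so $x^k\le x^*$. If $x^*\in B_k$, Lemma \ref{lem:order}(i) gives $\pi_k(x^*)\ge\pi_k(x^k)=u_k$. If $x^*\notin B_k$, then $\pi_k(x^*)\ge u_k$ because $x^*\in A_k$.

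\step{Step 3. Stability.}
Suppose that $z$ is a plan of $M\neq\emptyset$ with $\pi_i(z)>\pi_i(x^*)\ge u_i$ for all $i\in M$. Then $z\in A_j$ for every $j$. Let $k=\max M$. All $j>k$ are outsiders, so $z$ is feasible in (\ref{eq:claim}). This gives $\pi_k(z)\le u_k$, a contradiction.

In setting (R), a Nash equilibrium $p$ lies in every $B_j$. So it lies in $A$ and is feasible in (\ref{eq:claim}) for every $k$. Hence $p\le x^*$ and $\pi_k(p)\le u_k\le\pi_k(x^*)$.

\step{Step 4. Computation.}
Let $J\subseteq N$, fix the prices outside $J$, and let $C_j\in\{A_j,B_j\}$ for $j\in J$. Start with the highest prices in $J$. While $x\notin C_j$ for some $j\in J$, lower $x_j$ to the next price. This is possible because $x_j=c_j$ implies $x\in C_j$.

Every $z\in\bigcap_{j\in J}C_j$ with the given fixed prices satisfies $z\le x$ throughout. Indeed, if $z\le x$ and $z_j=x_j$, then $x\in C_j$ by (\ref{eq:up}) or Lemma \ref{lem:order}(ii), so $x_j$ is not lowered. The procedure thus ends at the greatest such $z$. It takes at most $nq$ rounds of $O(nq)$ evaluations.

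As $\pi_k$ is non-decreasing in $x_{-k}$, we find $u_k$ by running the procedure with $J=N\setminus\{k\}$ for each value of $x_k$. A last run with $J=N$ gives $x^*$. There are at most $nq+1$ runs in total. $\hfill\square$

\bigskip
The next lemma is the rearrangement inequality behind Theorem \ref{thm:core}.

\begin{lemma}\label{lem:sort}
Let $f$ be supermodular on $X$, let $x^1,\dots,x^m\in X$, and let $I\subseteq\{1,\dots,m\}$ have $k\ge1$ elements. Suppose that $f(z)\le f(x^a)$ whenever $a\notin I$ and $z\le x^a$. Let $x^{(r)}$ be the vector that has, in each coordinate, the $r$-th largest of the $m$ entries. Then
\[
\sum_{r=1}^kf(x^{(r)})\ge\sum_{a\in I}f(x^a).
\]
\end{lemma}

\noindent\textbf{Proof.}
Given a chain $z^1\ge\dots\ge z^l$ and a vector $w$, put $w^0=w$ and
\[
\tilde z^r=z^r\vee w^{r-1},\qquad w^r=z^r\wedge w^{r-1}\qquad(r=1,\dots,l).
\]
In each coordinate, this inserts the entry of $w$ into a sorted list. So $\tilde z^1\ge\dots\ge\tilde z^l\ge w^l$ is the coordinatewise sorting of $z^1,\dots,z^l,w$, and $w^l\le w$. Adding the $l$ supermodular inequalities gives
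\begin{equation}\label{eq:insert}
\sum_{r=1}^lf(\tilde z^r)+f(w^l)\ge\sum_{r=1}^lf(z^r)+f(w).
\end{equation}

Start with the empty chain and insert the vectors $x^a$ with $a\in I$, keeping all vectors. This gives a chain of length $k$ on which the sum of $f$ is at least $\sum_{a\in I}f(x^a)$. Then insert the vectors $x^a$ with $a\notin I$, and each time discard the lowest vector $w^k$. Since $w^k\le x^a$, we have $f(w^k)\le f(x^a)$. By (\ref{eq:insert}), the sum over the chain does not decrease. In each coordinate the chain holds the $k$ largest entries inserted so far, so it ends as $x^{(1)},\dots,x^{(k)}$. $\hfill\square$

\proofof{Theorem \ref{thm:core}}

Write $v=v^1$.

\step{Step 1. A list of dissatisfied coalitions.}
Consider the linear program
\[
\min\ \epsilon\quad\text{s.t.}\quad y(N)=v(N),\qquad y(M)+\epsilon\ge v(M)\ \text{ for all }\emptyset\ne M\subsetneq N.
\]
It is feasible, and the sum of the singleton constraints bounds it from below. Let $(y,\epsilon)$ be optimal. If $\epsilon\le0$, then $y$ is in the core. Suppose that $\epsilon>0$.

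The dual feasible set consists of weights $\lambda_M\ge0$ and a number $\kappa$ with $\sum_M\lambda_M=1$ and $\sum_{M\ni i}\lambda_M=\kappa$ for all $i$. This polytope is described by integer data, so the dual has a rational optimal solution. We clear denominators and use complementary slackness. This gives a list $M_1,\dots,M_m$ of non-empty proper coalitions, with repetitions allowed, such that
\[
v(M_a)-y(M_a)=\epsilon\quad\text{for all }a,
\]
and every operator belongs to the same number $k$ of them. Since $kn=\sum_a|M_a|$, we have $1\le k<m$. Let $x^a$ be an optimal plan of $M_a$.

\step{Step 2. Outsiders earn at most their allocation.}
Let $j\notin M_a$. The vector $x^a$ is also a plan of $M_a\cup\{j\}$, so
\[
\epsilon+\pi_j(x^a)-y_j\le v(M_a\cup\{j\})-y(M_a\cup\{j\})\le\epsilon.
\]
The last inequality also holds if $M_a\cup\{j\}=N$, because the middle term is then $0$. Hence
\begin{equation}\label{eq:outsider}
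\pi_j(x^a)\le y_j\quad\text{whenever }j\notin M_a.
\end{equation}
As $k<m$, every operator is an outsider for some $a$. So $y_j\ge0$ for all $j$.

\step{Step 3. Sorting.}
For each $j$, define
\[
f_j=R_j-y_jH=H\cdot(\pi_j-y_j).
\]
This function is supermodular, since $y_j\ge0$. Let $j\notin M_a$ and $z\le x^a$. Lemma \ref{lem:order}(i) and (\ref{eq:outsider}) give $\pi_j(z)-y_j\le\pi_j(x^a)-y_j\le0$. Also $H(z)\ge H(x^a)>0$. Therefore $f_j(z)\le f_j(x^a)$.

So Lemma \ref{lem:sort} applies to $f_j$ with $I=\{a:j\in M_a\}$. The vectors $x^{(r)}\in X$ do not depend on $j$. Summing the resulting inequalities over $j$ gives
\[
\sum_{r=1}^kH(x^{(r)})\big(\pi_N(x^{(r)})-v(N)\big)\ \ge\ \sum_{a=1}^mH(x^a)\big(\pi_{M_a}(x^a)-y(M_a)\big)=\epsilon\sum_{a=1}^mH(x^a)>0.
\]
But $\pi_N\le v(N)$ on $X$, a contradiction. So the core is non-empty. The statement on (D1) follows from Lemma \ref{lem:models} and Remark \ref{rem:behaviors}. $\hfill\square$

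\proofof{Theorem \ref{thm:e}}

Let $\delta=1-1/e$. Since $v\ge0$, it suffices to show that the core of $v_\delta$ is non-empty. We verify the Bondareva--Shapley inequality for balanced weights $\lambda$. It is trivial if $\lambda_N=1$. Otherwise, dividing the other weights by $1-\lambda_N$ reduces it to the case $\lambda_N=0$, which we now assume. Let $x^M$ be an optimal plan of $M$.

\step{Step 1. A random price vector.}
Select each coalition $M$ with $|M|\ge2$ independently with probability $1-e^{-\lambda_M}$. Then also select $\{i\}$ for each operator $i$ that is not yet covered. Let $x$ be the coordinatewise maximum of the plans of all selected coalitions.

Suppose that $M$ is the only selected coalition that contains $i$. We claim that $\pi_i(x)\ge\pi_i(x^M)$. If $x_i=x_i^M$, this follows from $x\ge x^M$ and substitution. Otherwise $x_i=x_i^K$ for a selected coalition $K$ with $i\notin K$. Then $x^K\in B_i$, so $x\in B_i$ by Lemma \ref{lem:order}(ii). The claim now follows from Lemma \ref{lem:order}(i).

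\step{Step 2. The expected profit.}
Let $t_i=1-\lambda_{\{i\}}\in[0,1]$, which is the total weight of the larger coalitions that contain $i$. A given such coalition $M$ is the only selected one containing $i$ with probability
\[
(1-e^{-\lambda_M})\,e^{-(t_i-\lambda_M)}=(e^{\lambda_M}-1)\,e^{-t_i}\ge\lambda_M/e.
\]
For $M=\{i\}$, this probability is $e^{-t_i}\ge1-t_i=\lambda_{\{i\}}$. These events are disjoint and profits are non-negative. Hence
\[
\mathbb E\,\pi_i(x)\ge\lambda_{\{i\}}v(\{i\})+\frac1e\sum_{M\ni i,\ |M|\ge2}\lambda_M\pi_i(x^M).
\]
Summing over $i$ gives $v(N)\ge\mathbb E\,\pi_N(x)\ge\sum_M\lambda_Mv_\delta(M)$. $\hfill\square$

\proofof{Theorem \ref{thm:tight}}

Since $v^0\le v^1$ with equality at $N$, it suffices to treat $v=v^0$.

\step{Step 1. The common structure.}
Fix an integer $k\ge2$, and put $m=k^2$, $\eta=k^{-2}$ and $[m]=\{1,\dots,m\}$. A \emph{label} is a pair $(a,D)$ with $a\in[m]$, $D\subseteq[m]\setminus\{a\}$ and $|D|=k-1$. A set $K\subseteq[m]$ \emph{separates} the label if $a\in K$ and $D\cap K=\emptyset$. If $|K|=\tau m\ge1$, the fraction of labels that $K$ separates is
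\begin{equation}\label{eq:count}
\tau\,\frac{\binom{m-\tau m}{k-1}}{\binom{m-1}{k-1}}\le \tau(1-\tau)^{k-1}\Big(\frac{m}{m-1}\Big)^{k-1}\le\frac{\rho_k}{k},\qquad\text{where }\rho_k=\Big(\frac{k}{k+1}\Big)^{k-1}.
\end{equation}
Here we used that $\tau(1-\tau)^{k-1}$ is largest at $\tau=1/k$. The empty set separates no label.

In both constructions there are $L$ levels, with one operator for every combination of a level and a label. Operator $i$ has level $l_i\in\{1,\dots,L\}$, label $(a_i,D_i)$ and cost $0$. For $a\in[m]$, let
\[
M_a=\{i: a_i=a\ \text{ or }\ a\in D_i\}.
\]
Then $2\le|M_a|<n$, exactly $n/m$ operators have $a_i=a$, and every operator lies in exactly $k$ of these coalitions. We shall define demand so that, for some $r>0$,
\begin{equation}\label{eq:goal}
v(M_a)\ge(1-\eta)^2\,\frac{rn}{m}\ \text{ for all }a,\qquad v(N)\le rn\Big[(1+\eta)\Big(\frac{\rho_k}{k}+\eta\Big)+3\eta\Big].
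\end{equation}
This suffices. An efficient $y$ has $\sum_ay(M_a)=kv(N)$, so some $a$ satisfies
\[
\frac{y(M_a)}{v(M_a)}\le\frac{(1+\eta)(\rho_k+k\eta)+3k\eta}{(1-\eta)^2}.
\]
The right side tends to $1/e$ as $k\to\infty$. For large $k$ it is below $1-\delta$, so the core of $v_\delta$ is empty.

\step{Step 2. Log-linear demand.}
Let $L=1$, $X_i=[0,1]$ and
\[
s_i(x)=\frac1n\exp\Big(-\beta x_i-\beta\sum_{j:\,a_i\in D_j}(1-x_j)\Big).
\]
The sum does not include $j=i$, so this is a case of (D4). Let $r=1/(e\beta n)$, and choose $\beta\ge1$ so large that $e^{-\beta/2}/n\le\eta r$. Every operator always earns at most $r$.

Coalition $M_a$ can set $x_i=1/\beta$ if $a_i=a$, and $x_j=1$ if $a\in D_j$. Each operator with $a_i=a$ then earns $r$, so $v(M_a)\ge rn/m$.

Now take any $x\in X$. Let $K$ be the set of $a\in[m]$ such that $x_j\ge1/2$ for all $j$ with $a\in D_j$. If $x_i\ge1/2$ or $a_i\notin K$, then $\pi_i(x)\le e^{-\beta/2}/n\le\eta r$. Otherwise $a_i\in K$, and $x_i<1/2$ implies $D_i\cap K=\emptyset$. In that case $K$ separates the label of $i$. By (\ref{eq:count}), $\pi_N(x)\le rn(\rho_k/k+\eta)$. This proves (\ref{eq:goal}) and part (a).

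\step{Step 3. The mixed logit model.}
Let $L=k^4$, so that $m/L=\eta$. Let $t=2/\eta$ and $X_i=[0,t^L]$. Note that
\begin{equation}\label{eq:scales}
(1+\eta)t^l\le\eta t^{l+1}\quad\text{for all }l.
\end{equation}
For each operator $i$ there is one class of travelers, with weight $rt^{-l_i}$. The constant $r$ makes the weights add up to one. Class $i$ is interested in the services in
\[
C_i=\{i\}\cup\{j: l_j<l_i\text{ and }a_i\in D_j\}.
\]
It values service $j$ at $w_{ij}=t^{l_i}$ if $j\in C_i$, and at $w_{ij}=-1$ otherwise. It chooses $j$ with the logit probability
\[
\frac{e^{\beta(w_{ij}-x_j)}}{1+\sum_{j'\in N}e^{\beta(w_{ij'}-x_{j'})}},
\]
where $\beta$ is so large that $nt^Le^{-\beta\eta}\le\eta$.

The \emph{surplus} of service $j$ is $w_{ij}-x_j$, and that of not traveling is $0$. Call a choice a \emph{mistake} if its surplus is at least $\eta$ below the largest surplus. At any prices, a traveler makes a mistake with probability at most $ne^{-\beta\eta}\le\eta$. Mistakes contribute at most $nt^Le^{-\beta\eta}\le\eta$ to the expected payment.

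Coalition $M_a$ can set $x_i=(1-\eta)t^{l_i}$ if $a_i=a$, and $x_j=t^L$ if $a\in D_j$, while outsiders charge $0$. For a class $i$ with $a_i=a$, service $i$ then has surplus at least $\eta$, and every other option has surplus at most $0$. So this class brings operator $i$ a profit of at least $(1-\eta)^2r$. This is the first part of (\ref{eq:goal}).

\step{Step 4. The grand coalition under mixed logit.}
Fix $x\in X$ and let $q_i=\min_{j\in C_i}x_j$. A purchase by class $i$ that is not a mistake is of a service $j\in C_i$ with
\[
x_j<\min\{q_i,t^{l_i}\}+\eta.
\]
Such a payment is always at most $(1+\eta)t^{l_i}$. It is at most $2\eta t^{l_i}$ if $q_i\le\eta t^{l_i}$, and it cannot occur if $q_i>(1+\eta)t^{l_i}$. Call class $i$ \emph{profitable} if
\[
\eta t^{l_i}<q_i\le(1+\eta)t^{l_i}.
\]
If $\nu$ classes are profitable, then adding the contribution of mistakes gives
\begin{equation}\label{eq:nu}
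\pi_N(x)\le r\big[(1+\eta)\nu+3\eta n\big].
\end{equation}

It remains to bound $\nu$. For $l=1,\dots,L+1$, let
\[
K_l=\{a\in[m]: x_j>\eta t^l\text{ for all }j\text{ with }l_j<l\text{ and }a\in D_j\}.
\]
Then $K_1\supseteq K_2\supseteq\dots\supseteq K_{L+1}$. So $K_{l+1}=K_l$ for all but at most $m$ levels $l$.

Take a level with $K_{l+1}=K_l$ and a profitable class $i$ with $l_i=l$. From $q_i>\eta t^l$ we get $a_i\in K_l$, and thus $a_i\in K_{l+1}$. By (\ref{eq:scales}), every $j\in C_i\setminus\{i\}$ then has $x_j>\eta t^{l+1}\ge q_i$. The minimum $q_i$ is therefore attained by service $i$, and $x_i=q_i\le\eta t^{l+1}$. As $l_i<l+1$, no element of $D_i$ belongs to $K_{l+1}=K_l$. So $K_l$ separates the label of $i$.

By (\ref{eq:count}), at most a fraction $\rho_k/k$ of the classes on such a level is profitable. The other levels contain at most a fraction $m/L=\eta$ of all classes. Hence $\nu\le n(\rho_k/k+\eta)$. With (\ref{eq:nu}), this gives the second part of (\ref{eq:goal}) and proves part (b). $\hfill\square$

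\end{document}
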